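# Exact Bregman Projections on Matroid Base Polytopes using Subquadratically Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent over the bases of a matroid needs a Bregman projection in every round. The Inc-Fix algorithm of Gupta, Goemans and Jaillet computes it exactly through a sequence of submodular function minimizations. On $n$ elements, the best published bound for even one such minimization is $O(n^2\log n)$ queries. We show that, for a matroid of rank $r$, a separable strictly convex function can be minimized exactly over the base polytope with $\tilde O(nr^{2/3})$ rank queries. This bound is at most $\tilde O(n^{5/3})$, and it counts queries only. We also give a polynomial-time combinatorial algorithm that uses $\tilde O(nr)$ independence queries. Both algorithms are randomized, and neither bound depends on the numerical data or on the conditioning of the objective.

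**Keywords:** Bregman projections, matroid base polytopes, query complexity, push-relabel, lexicographically optimal bases

## 1. Introduction

Consider a zero-sum game with bilinear losses in which one player picks a base of a matroid, for instance a spanning tree. That player can learn an approximate equilibrium strategy by online mirror descent. Each round then requires a projection
$$x^*=\arg\min_{x\in B(f)}\ \sum_{e\in E}h_e(x(e)), \tag{1}$$
where $f$ is the rank function, $B(f)$ is the base polytope, and the $h_e$ come from the mirror map. Write $n=|E|$ and $r=f(E)$.

The main theorem of Gupta, Goemans and Jaillet (2016) states that their algorithm Inc-Fix solves (1) exactly, for every polymatroid. For the Euclidean and entropy mirror maps, their implementation makes $O(n^6)$ queries to $f$. Later progress on submodular function minimization brings this to $\tilde O(n^3)$, through a linear number of minimizations that cost $\tilde O(n^2)$ queries each. We show that, for matroids, the whole projection needs fewer queries than those methods spend on one minimization.

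Both of our algorithms rest on the same observation. The solution of (1) is determined by a chain of sets. Suppose we know a base $B$ with $|B\cap S|=f(S)$ for an unknown set $S$ of this chain. Then $S$ solves a minimum closure problem in the exchange graph of $B$, whatever the real numbers in the objective are. The *deficiency* $f(S)-|B\cap S|$ is a nonnegative integer, so it suffices to make its expectation small, and approximate methods can do that.

### 1.1 Projections with an Independence Oracle

**First contribution:** We solve (1) in polynomial time with $\tilde O(nr)$ independence queries (Theorem 3(a)). The main tool is a randomized push-relabel algorithm for real capacities. With $\tilde O(nK)$ queries, it produces a base of expected deficiency $\tilde O(r/K)$.

### 1.2 Projections with a Rank Oracle

**Second contribution:** We solve (1) with $\tilde O(nr^{2/3})$ rank queries (Theorem 3(b)). This needs two further results. First, a deficiency of $\kappa$ on an unknown set can be removed with $\tilde O(n\kappa^2)$ queries, so push-relabel can stop at $K\approx r^{2/3}$. Second, all the closure problems of one base can be solved together with $\tilde O(n)$ queries, although its exchange graph may have order $nr$ arcs.

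**Comparison of approaches.** The first algorithm uses the weaker oracle and runs in polynomial time. The second is subquadratic at every rank, but we give no polynomial bound on its computation between queries. Both can fail, with inverse polynomial probability. Our results concern matroids, and we claim no improvement for general real-valued polymatroids.

Sections 2 and 3 cover related work and notation. Section 4 states the main theorem and derives it from two results, which are proved independently in Sections 5 and 6.

## 2. Related work

The decomposition algorithm of Fujishige (1980) and Groenevelt (1991) reduces (1) to $O(n)$ submodular function minimizations. Parametric combinatorial algorithms share work between these calls and reach $O(n^5)$ queries (Nagano, 2007). For one minimization, Jiang (2023) obtained $O(n^2\log n)$ queries in exponential time, and Ene and Nguyen (2026) obtained the same number in strongly polynomial time. Together with decomposition this gives $\tilde O(n^3)$ queries. To our knowledge, this is the best published bound for (1) that is independent of the data when $r=\Theta(n)$.

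Cutting planes also give near-quadratic bounds that depend on the accuracy or on the size of the numbers (Lee, Sidford and Wong, 2015; Gupta and Zhu, 2026). These methods compute $\tilde O(n)$ greedy bases. For a matroid, a greedy base can be found with $O(r\log n)$ rank queries, which leads to $\tilde O(nr)$. Our second bound improves on this by a factor $r^{1/3}$. Subquadratic bounds are known for some related problems with unit data, such as matroid intersection (Chakrabarty et al., 2019) and directed reachability from cut queries (Fleischmann, Mukhopadhyay and Sanyal, 2026).

Membership in a matroid polytope is a special case of (1). Cunningham (1984) solved it in strongly polynomial time. Narayanan (1995) gave an $O(n^3r^2)$ algorithm that uses the integrality of $f$ to pass from a nearby instance to an exact answer, and our rounding follows that idea. Quanrud (2023), building on Frank and Miklós (2012), studied matroid push-relabel with truncated heights and obtained $\tilde O(n+r/\epsilon^3)$ queries for $(1\pm\epsilon)$-approximate membership. Section 5.1 uses their framework. It adds scaling and a rule that lets each step inspect a single random independent set.

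We borrow several other tools:

- Exchange pairs are found by binary search, as in Nguyen (2019) and Chakrabarty et al. (2019).
- We bisect on the multiplier while splitting the ground set, as in Hochbaum (2001).
- Section 5.2 combines the minimax principle (Yao, 1977) with information-theoretic accounting, as is done for bandits by Russo and Van Roy (2016) and Bubeck et al. (2015).
- Section 6 learns one violated arc per cutting plane, like the matching protocol of Blikstad et al. (2022). It treats the parameter in the spirit of Megiddo (1983).

## 3. Preliminaries

We write $\chi(S)$ for the indicator vector of $S$, $\operatorname{cl}$ for matroid closure, and $x(S)=\sum_{e\in S}x(e)$. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-c}$, for any desired constant $c$. When a subroutine runs on a minor, logarithmic factors and failure probabilities refer to the original $n$.

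Each $h_e$ is differentiable and strictly convex on an open interval containing $(0,1)$, and $h_e'$ maps that interval onto $\mathbb R$. We assume that the minimum (1) is attained within these intervals. This covers the Euclidean divergence and, for loopless matroids, the entropy divergence.

Let $q_\lambda(e)=(h_e')^{-1}(\lambda)$, which is continuous and strictly increasing in $\lambda$. We use real arithmetic. We access $h$ by evaluating $h_e'$ and $q_\lambda(e)$, and by solving equations $q_\lambda(X)=k$ for $\lambda$, or learning that there is no solution. These operations have closed forms for the two divergences above.

Put $\lambda^*_e=h_e'(x^*(e))$. The *level sets* of $x^*$ are the sets $S_\lambda=\{e:\lambda^*_e\le\lambda\}$, including $\emptyset$ and $E$. For $y\in\mathbb R^E$, let
$$g_y(S)=f(S)-y(S).$$
A set $S$ is an *$\eta$-minimizer* of $g_y$ if $g_y(S)\le\min g_y+\eta$. The following facts are standard.

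**Lemma 1.** *Every level set satisfies $x^*(S_\lambda)=f(S_\lambda)$, and $S_\lambda$ is the largest minimizer of $g_{q_\lambda}$. It also minimizes $g_y$, where $y$ is $q_\lambda$ clipped to $[0,1]$ in each coordinate. If $S'\subseteq S''$ are level sets, the same statements hold in the minor obtained by restricting to $S''$ and contracting $S'$, with $x^*$ and $S_\lambda$ restricted to $S''\setminus S'$.*

**Proof.** By first-order optimality, $x^*$ minimizes the linear function $\lambda^*$ over $B(f)$. The equalities follow from the optimality conditions of the greedy algorithm. For every $S$,
$$g_{q_\lambda}(S)\ge(x^*-q_\lambda)(S)\ge\sum_e\min\{0,\,x^*(e)-q_\lambda(e)\}.$$
Both inequalities are equalities for $S_\lambda$, and the second is strict if $S\not\subseteq S_\lambda$.

Next consider the sets that contain every $e$ with $q_\lambda(e)>1$ and no $e$ with $q_\lambda(e)<0$. The marginal values of $f$ lie in $[0,1]$, so this family contains every minimizer of $g_{q_\lambda}$ and some minimizer of $g_y$. On this family the two functions differ by a constant.

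Finally, for $T\subseteq S''\setminus S'$ we have $x^*(T)\le f(T\cup S')-f(S')$, with equality when $T\cup S'$ is a level set. So the same argument applies in the minor. ∎

For a base $B$, let $\operatorname{def}_B(S)=f(S)-|B\cap S|$, and call $S$ *$B$-tight* if $\operatorname{def}_B(S)=0$. An *exchange pair* is a pair $(a,d)$ with $a\notin B$ and $d\in B$ such that $B+a-d$ is a base.

A set $S$ is $B$-tight exactly when it contains the fundamental circuit of each element of $S\setminus B$. Equivalently, $a\in S$ implies $d\in S$ for every exchange pair $(a,d)$. Hence the family $\mathcal L_B$ of $B$-tight sets is closed under union and intersection. On $\mathcal L_B$, the function $g_y$ equals the modular function $\chi(B)-y$.

**Lemma 2.** *Let $B$ be a base and let $T\subseteq T'$ satisfy $f(T)>|B\cap T'|$. Then $O(\log n)$ rank queries find an exchange pair $(a,d)$ with $a\in T$ and $d\notin T'$.*

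**Proof.** Adding $T$ to $B\cap T'$ raises the rank, so binary search finds $a\in T\setminus\operatorname{cl}(B\cap T')$. In particular $a\notin B$. Order $B$ with $B\cap T'$ first, and find the shortest prefix that spans $a$. Its last element $d$ lies in the fundamental circuit of $a$ and outside $T'$. ∎

## 4. Convex Minimization on Base Polytopes of Matroids

**Key idea:** We first locate every coordinate of $x^*$ on a grid of polynomial size. This splits the matroid into minors. In each minor, all level sets are near-minimizers of a single function $g_y$, so one short list of bases captures them all. The remaining, exact part of the computation involves only the exchange graphs of these bases.

Our main theorem is the following.

**Theorem 3.** *For a matroid with $n$ elements and rank $r\ge1$, the exact solution of (1) can be found with high probability*

*(a) with $\tilde O(nr)$ independence queries and a number of other operations polynomial in $n$;*

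*(b) with $\tilde O(nr^{2/3})$ rank queries and a finite number of other operations.*

The proof uses two results. Throughout, let
$$\delta=\frac1{28(\lceil\log_2n\rceil+1)},\qquad \eta=\frac\delta4 .$$

**Theorem 4.** *Given $y\in[0,1]^E$, one can draw a list of $O(\log n)$ bases such that each fixed $\eta$-minimizer of $g_y$ is, with high probability, tight for some base of the list. This takes either polynomial time and $\tilde O(nr)$ independence queries, or $\tilde O(nr^{2/3})$ rank queries.*

**Theorem 5.** *Let $B$ be a base, let $\Lambda\subset\mathbb R$ be finite, and let $w_\lambda\in\mathbb R^E$ be coordinatewise nonincreasing in $\lambda$. The largest minimizers of $w_\lambda$ over $\mathcal L_B$, for all $\lambda\in\Lambda$, can be determined deterministically with $\tilde O(n)$ rank queries in total, regardless of $|\Lambda|$.*

> **Algorithm 1: Span-Fix**
>
> 1. Let $G=n/\eta$ and $\Gamma=\{h_e'(j/G):e\in E,\ 1\le j<G\}$. Find $S_\lambda$ for all $\lambda\in\Gamma$ by bisection.
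> 2. For consecutive $\lambda'<\lambda''$ in $\Gamma\cup\{\pm\infty\}$ with $E'=S_{\lambda''}\setminus S_{\lambda'}$ nonempty, form the minor on $E'$. Set $y(e)=|\{j: 1\le j<G,\ h_e'(j/G)\le\lambda'\}|/G$ and apply Theorem 4 to this minor.
> 3. In each minor, recover $x^*$ from the lattices $\mathcal L_B$ of the listed bases.

**Proof of Theorem 3.** We describe and analyze the steps in turn.

*(i) Recovering a level set from a list.* Suppose that $S_\lambda$ is tight for some listed base. For each listed $B$, find the largest minimizer of $w_\lambda=\chi(B)-q_\lambda$ over $\mathcal L_B$. By Lemma 1, the largest set of least value among these is $S_\lambda$.

For part (b), the minimizers come from Theorem 5. For part (a), we find all exchange pairs of $B$ with at most $nr$ independence queries. After that, each $\lambda$ costs one minimum closure computation, that is, one maximum flow (Picard, 1976), and no queries.

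*(ii) Step 1.* For a given $\lambda$, apply Theorem 4 to the clipped vector $q_\lambda$. By Lemma 1 and (i), this yields $S_\lambda$ with high probability. Do this for the median of $\Gamma$. Then recurse on the restriction to $S_\lambda$ for smaller values and on the contraction of $S_\lambda$ for larger values, discarding empty minors.

The recursion has depth $O(\log n)$. The minors at one depth have disjoint ground sets and rank at most $r$. A query to a minor costs one query to the matroid, since (i) supplies a base of each contracted set. So Step 1 meets both query bounds.

*(iii) Step 2.* For $e\in E'$ we have $\lambda'<\lambda_e^*\le\lambda''$, and therefore $y(e)\le x^*(e)\le y(e)+1/G$. It follows that $g_y\ge0$ on the minor, while each of its level sets has $g_y\le n/G=\eta$. There are at most $n+1$ level sets. With high probability, each of them is tight for some listed base. These minors are again disjoint.

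*(iv) Step 3 in part (a).* We use the decomposition algorithm. Take level sets $S'\subsetneq S''$ of the minor, starting with $\emptyset$ and $E'$. Solve
$$q_\lambda(S''\setminus S')=f(S'')-f(S')$$
and find $S_\lambda$ by (i). The right side equals $x^*(S''\setminus S')$.

If $\lambda^*$ is constant on $S''\setminus S'$, its value is $\lambda$. Then $S_\lambda=S''$ and $x^*=q_\lambda$ on this set. Otherwise $\lambda$ lies strictly between the extreme values of $\lambda^*$ there. Then $S'\subsetneq S_\lambda\subsetneq S''$, and we recurse on both pairs. There are at most $2|E'|$ such steps.

*(v) Step 3 in part (b).* Let $\Lambda$ consist of the solutions of $q_\lambda(X)=k$, over all nonempty $X\subseteq E'$ and $k\in\{0,\dots,r\}$. The elements sharing one value of $\lambda^*$ have an integer $x^*$-sum, so $\Lambda$ contains $\lambda_e^*$ for every $e\in E'$. One application of Theorem 5 per listed base gives $S_\lambda$ for all $\lambda\in\Lambda$. Then $\lambda_e^*=\min\{\lambda\in\Lambda:e\in S_\lambda\}$ and $x^*(e)=q_{\lambda_e^*}(e)$.

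A union bound over the polynomially many randomized calls completes the proof. ∎

**Computing Nash-equilibria.** Theorem 3 bounds the cost of each Euclidean or entropic mirror descent step in a matroid game. For a positive diagonal loss matrix $L$, Gupta, Goemans and Jaillet (2016) show that the only candidate for a symmetric equilibrium is a lexicographically optimal base, namely the minimizer $x$ of $\sum_eL_{ee}x(e)^2$. It is an equilibrium exactly when $x(P)=f(P)$ for each class $P$ of elements with equal $(Lx)(e)$. Checking this takes $O(n)$ queries, so both bounds apply to symmetric equilibria.

They also apply to exact separation of a real vector $y\ge0$ from the matroid polytope. For $h_e(t)=(t-y(e))^2/2$, the set $S_0$ minimizes $f(S)-y(S)$.

## 5. Finding Tight Bases

In this section $y\in[0,1]^E$ is fixed and $g=g_y$. We may assume $r\ge1$, since in rank zero every set is tight.

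### 5.1 Push-Relabel with Debts

A *packing* is a list $I_1,\dots,I_N$ of independent sets whose average $x=\frac1N\sum_i\chi(I_i)$ satisfies $x\le y$. Let
$$\mathrm{OPT}=\min_S\,\big(f(S)+y(E\setminus S)\big)=\min g+y(E).$$
Then $x(E)\le\mathrm{OPT}\le r$. The *gap* of the packing is $\mathrm{OPT}-x(E)$.

Extend a uniformly random $I_i$ to a base $B$. For any $\eta$-minimizer $S$,
$$\mathbb E\operatorname{def}_B(S)\le f(S)-x(S)\le\mathrm{OPT}+\eta-y(E\setminus S)-x(S)\le\text{gap}+\eta. \tag{2}$$

**Key idea:** Ordinary push-relabel raises the label of an element only when no set of the packing admits a push. We inspect a single random set. If that inspection reveals a deep violation, the element incurs a debt, which it must repay by passing further inspections before its label can rise.

We run stages of heights $K=1,2,4,\dots$, with $N=\lceil n/r\rceil K$ sets. The first stage starts from empty sets. Each later stage starts from two copies of every set of the previous packing. Within a stage, elements have labels $\ell(e)$, and $L_j=\{e:\ell(e)\ge j\}$.

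> **Algorithm 2: One stage of height $K$**
>
> Set all labels and debts to $0$. While some $a$ has $\ell(a)<K$ and $x(a)+1/N\le y(a)$, start a *walk* at $a$. A walk repeats the following *test* at its current element $a$.
>
> 1. Draw $i\in\{1,\dots,N\}$ uniformly. Let $j$ be the largest integer in $\{0,\dots,\ell(a)\}$ with $a\in\operatorname{cl}(I_i\cap L_j)$, or $j=-1$ if there is none. The *drop* of the test is $\ell(a)-j$.
> 2. If the drop is zero and $a$ has positive debt, lower the debt by one. If the drop is zero and $a$ has no debt, raise $\ell(a)$ by one, and end the walk if $\ell(a)=K$.
> 3. If the drop is positive, add it to the debt of $a$ and insert $a$ into $I_i$. If $j=-1$, end the walk. Otherwise remove from $I_i$ an element $d$ of label $j$ on the new circuit, and continue the walk at $d$.

In the last case, the circuit lies in $L_j$ but not in $L_{j+1}$, so $d$ exists. The current element always has room for one more copy, so the sets remain a packing. A test costs $O(\log n)$ independence queries, by binary search on $I_i$ sorted by decreasing label.

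**Lemma 6.** *Let $K\le n^{O(1)}$ be a power of two. With high probability, the stages up to height $K$ use $\tilde O(nK)$ independence queries and produce a packing of gap $O(r\log^3n/K)$.*

**Proof.** Consider one stage, of height $K$ and incoming gap $\gamma'$.

*(a) No span $\operatorname{cl}(I_i\cap L_{j'})$ ever shrinks.* A relabeling or an insertion only adds elements. Consider an exchange that removes $d$ of label $j$. If $j'>j$, then $d\notin L_{j'}$. If $j'\le j$, then the whole circuit lies in $L_{j'}$ and the span is unchanged.

*(b) The stage makes $O((n+N\gamma')K)$ tests.* Each walk ends by increasing $\sum_i|I_i|$ or by bringing an element to label $K$. So there are at most $N\gamma'+n$ walks. There are at most $nK$ relabelings.

Along a walk, the current label starts below $K$, rises only by relabelings, falls by the drops, and ends at $-1$ or above. The total drop is therefore at most $(N\gamma'+n)K+nK$. This bounds both the number of tests with positive drop and the number that repay a debt. Since $\gamma'\le r$, the number of tests is always polynomial in $n$.

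*(c) Few sets fail to span an element far below its label.* At the end of the stage, let $\pi(a,j)$ be the fraction of indices $i$ with $a\notin\operatorname{cl}(I_i\cap L_j)$. We claim that, for an integer $b=O(\log n)$, with high probability
$$\pi(a,j)\le\frac b{\ell(a)-j}\qquad\text{for all } a \text{ and } 0\le j<\ell(a). \tag{3}$$

Let $m=\lceil(\ell(a)-j)/2\rceil$, and consider the $m$ consecutive tests at $a$ that end with its final relabeling. Each was made at a label of at least $\ell(a)-m\ge j+m-1$. If one of them had drawn an index with $a\notin\operatorname{cl}(I_i\cap L_j)$, its drop would have been at least $m$. That debt could not have been repaid before the final relabeling. So all $m$ tests missed such indices.

If (3) fails, then by (a) the fraction of such indices exceeded $b/(2m)$ at each of these tests. Fix $a$, $j$, $m$ and the position of the first test among the tests at $a$. The probability of $m$ consecutive misses at such a fraction is at most $e^{-b/2}$. By (b) there are polynomially many choices, and a union bound gives (3).

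*(d) The bound (3) implies a small gap.* We may assume $K>4b$, since the gap is at most $r$. Fix $1\le j\le K-2b$ and let $k=\lceil\log_2(nK)\rceil$. Draw independent uniform indices $i_0,\dots,i_k$, and put $H=\bigcup_{s=1}^k(I_{i_s}\cap L_j)$. Counting the elements of $H$ that $I_{i_0}\cap L_{j-1}$ does not span gives
$$\mathbb Ef(H)\le x(L_{j-1})+k\sum_{a\in L_j}x(a)\,\pi(a,j-1).$$

Each $a\in L_{j+2b}$ has $\pi(a,j)\le1/2$, so it lies outside $\operatorname{cl}(H)$ with probability at most $2^{-k}$. Hence $f(L_{j+2b})\le\mathbb Ef(H)+1/K$. Each element outside $L_{j+2b}$ has label below $K$, and so satisfies $y(e)-x(e)<1/N$. Using $L_{j+2b}$ in the definition of OPT, together with $n/N\le r/K$, we get
$$\text{gap}\le x(L_{j-1}\setminus L_{j+2b})+k\sum_{a\in L_j}x(a)\,\pi(a,j-1)+\frac{2r}K .$$
Average this over the at least $K/2$ values of $j$. The first terms sum to at most $(2b+1)r$. By (3), the second terms sum to at most $kbr(1+\ln K)$. So the gap is $O(r\log^3n/K)$.

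By (d) for the preceding stage, or by $\gamma'\le r$ in the first stage, $N\gamma'=O(n\log^3n)$. The query bound follows from (b). ∎

### 5.2 Halving the Deficiency

**Key idea:** Suppose that the target set $S$ is random with a known distribution. We look for an exchange that appears likely to lower its deficiency. Finding the exchange reveals information, after which it may no longer look favorable. We accept it as long as it is nearly unbiased, because an unbiased random walk also makes progress, by diffusion. A rejection is charged to the information revealed. The charge is small when $S$ rarely separates the two exchanged elements, but all such pairs together carry little entropy.

**Lemma 7.** *Let $U\in\mathbb R$, let $B_0$ be a base, and let $1\le\kappa\le2r$ be an integer. There is a randomized algorithm that makes $\tilde O(n\kappa^2)$ rank queries and returns either a set $T$ with $g(T)<U$ or a base $B$. For every fixed $S$ with*
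$$g(S)\le U+\delta/2\qquad\text{and}\qquad\operatorname{def}_{B_0}(S)\le\kappa, \tag{4}$$
*the probability that it returns a base with $\operatorname{def}_B(S)>\kappa/2$ is at most $7\delta$.*

**Proof.** There are finitely many pairs $(M,S)$ in which $M$ is a matroid on $E$ with base $B_0$ and $S$ satisfies (4). There are also finitely many decision trees of a given depth that always return an output of the stated form. By the minimax theorem, it suffices to give, for each distribution on the pairs, such a tree that fails with probability at most $7\delta$. The randomized algorithm is then obtained by solving a finite matrix game.

Fix a distribution, and set
$$A=\kappa/\delta,\qquad\tau=\delta\kappa/(2r).$$
Note that $A$ is an integer. The strategy runs for at most $\bar t$ steps, where $\bar t$ is chosen in (e). Let $\mathcal F_t$ be the answers received before step $t$, let $B_t$ be the current base, and let $D_t=\operatorname{def}_{B_t}(S)$.

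The run is *alive* at time $t$ if $D_s<A$ for all $s\le t$. Put $\omega_t=2A-D_t$ if it is alive, and $\omega_t=A$ otherwise. Let $\Theta$ be uniform on $\{1,\dots,2A\}$ and independent of $(M,S)$, and define
$$J_t=\mathbf 1[\text{alive at }t\text{ and }\Theta\le\omega_t].$$
The strategy never observes $S$, $\Theta$ or $J_t$. It uses only their conditional distributions, so its queries and decisions are functions of $M$. Given $(M,S)$ with the run alive at $t$, we have $J_t=1$ with probability $\omega_t/(2A)\ge1/2$. All variables are frozen once the strategy stops.

*(a) Step $t$.* If $\mathbb E[J_tD_t\mid\mathcal F_t]\le\delta\kappa$, return $B_t$. Also return $B_t$ if $t=\bar t$ or if the history has probability zero. Otherwise let
$$z=\mathbb E[J_t\,\chi(S)\mid\mathcal F_t],\qquad m=\mathbb E[J_t\mid\mathcal F_t],\qquad T_\theta=\{e:z(e)\ge\theta\}.$$
Then $0\le z(e)\le m\le1$, and by (4),
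$$z(B_t)-y^\top z=\mathbb E[J_t\,(g(S)-D_t)\mid\mathcal F_t]<mU-\delta\kappa/2 .$$
Consequently
$$\int_0^m\Big(|B_t\cap T_{\theta-\tau}|-y(T_\theta)-U\Big)\,d\theta\le z(B_t)+\tau r-y^\top z-mU<0 .$$

Choose $\theta$ at which the integrand is negative, which needs no query. Query $f(T_\theta)$, and return $T_\theta$ if $g(T_\theta)<U$. Otherwise $f(T_\theta)>|B_t\cap T_{\theta-\tau}|$, and Lemma 2 gives an exchange pair $(a,d)$ with $z(a)-z(d)>\tau$.

For any two elements, write $\xi_{ad}=\mathbf 1[a\in S]-\mathbf 1[d\in S]$. Regarding the pair just found as fixed, define
$$\alpha_\pm=\Pr[J_t\xi_{ad}=\pm1\mid\mathcal F_t],\qquad\beta_\pm=\Pr[J_t\xi_{ad}=\pm1\mid\mathcal F_{t+1}],$$
and let $\alpha=\alpha_++\alpha_-$ and $\beta=\beta_++\beta_-$. Thus $\alpha\ge\alpha_+-\alpha_->\tau$.

If $\beta_--\beta_+\le\beta/(8A)$, *accept* the exchange and set $B_{t+1}=B_t+a-d$. Otherwise set $B_{t+1}=B_t$. Call the step *productive* if it is accepted and $\beta\ge\alpha/2$, and *informative* otherwise.

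*(b) Productive steps are few, and the run is likely to stay alive.* Let $C_t=\mathbf 1[\omega_{t+1}\ne\omega_t]$. In an accepted step, $\omega_{t+1}=\omega_t+\xi_{ad}$ if the run is alive at $t$, and $\omega_{t+1}=\omega_t$ otherwise. In such a step, therefore, $\mathbb E[C_t\mid\mathcal F_{t+1}]\ge\beta$ and
$$\mathbb E[\omega_{t+1}^2-\omega_t^2\mid\mathcal F_{t+1}]=4A(\beta_+-\beta_-)+\mathbb E[C_t\mid\mathcal F_{t+1}]\ge\tfrac12\,\mathbb E[C_t\mid\mathcal F_{t+1}].$$
Other steps do not change $\omega$. We have $\omega_0^2\ge4A^2-4A\kappa$ and $\omega_t^2\le4A^2$, and $\omega_t^2=A^2$ once the run is no longer alive. Summing over $t$ gives
$$\mathbb E\sum_tC_t\le8A\kappa,\qquad\Pr[\text{not alive at the end}]\le\frac{4A\kappa}{3A^2}=\frac{4\delta}3 . \tag{5}$$
A productive step has $\beta>\tau/2$. So the expected number of productive steps is at most $16A\kappa/\tau=32\kappa r/\delta^2$.

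*(c) An informative step changes the law of $J_t\xi_{ad}$.* Let $\mathrm{KL}_t$ be the relative entropy, in nats, of $(\beta_+,\beta_-,1-\beta)$ with respect to $(\alpha_+,\alpha_-,1-\alpha)$. Relative entropy dominates squared Hellinger distance, so
$$\mathrm{KL}_t\ge\big(\sqrt{\beta_+}-\sqrt{\alpha_+}\big)^2+\big(\sqrt{\beta_-}-\sqrt{\alpha_-}\big)^2 .$$
If $\beta<\alpha/2$, the right side is at least $(\sqrt\alpha-\sqrt\beta)^2\ge\alpha/12$. Otherwise the exchange was rejected, and
$$\sqrt{\beta_-}-\sqrt{\beta_+}\ge\frac{\beta/(8A)}{\sqrt{2\beta}}\ge\frac{\sqrt\alpha}{16A},$$
whereas $\sqrt{\alpha_-}-\sqrt{\alpha_+}<0$. In both cases,
$$\mathrm{KL}_t\ge\frac\alpha{512A^2}. \tag{6}$$

*(d) Rarely separated pairs carry little information.* We claim that for every $\epsilon\in(0,1]$,
$$\mathbb E\sum_{t:\ \alpha\le\epsilon}\mathrm{KL}_t\le O(\kappa\log\bar t)+2n\epsilon\,\big(1+\ln(1/\epsilon)\big). \tag{7}$$

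Let $W=(J_0,\dots,J_{\bar t})$. If $J_{t+1}\ne J_t$, then either the run ceases to be alive at that step, or $C_t=1$ and $\Theta=\max\{\omega_t,\omega_{t+1}\}$. By (5) and the independence of $\Theta$, the sequence $W$ changes value at most $1+4\kappa$ times in expectation. It is described by $J_0$ together with the number and positions of its changes. Hence its entropy is $H(W)=O(\kappa\log\bar t)$.

For the analysis, grow a forest on $E$. Just before step $t$, add pairs $\{u,v\}$ with $\Pr[J_t\xi_{uv}\ne0\mid\mathcal F_t]\le\epsilon$ in a fixed order, skipping those that would close a cycle. To an edge added at time $s$, attach the variable
$$V_{uv}=\xi_{uv}\,\mathbf 1[\text{alive at }s].$$
Given the history $\mathcal F_s$, this three-valued variable is nonzero with probability at most $2\epsilon$. So its entropy given that history is at most $2\epsilon(1+\ln(1/\epsilon))$.

Let $Z_t$ consist of $W$ and the variables of the edges present at step $t$. Fewer than $n$ edges are ever added. The chain rule therefore gives
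$$\begin{aligned}\sum_t I(Z_t;\mathcal F_{t+1}\mid\mathcal F_t)&=\sum_t\big(H(Z_t\mid\mathcal F_t)-H(Z_t\mid\mathcal F_{t+1})\big)\\&\le H(Z_0)+\sum_t\big(H(Z_{t+1}\mid\mathcal F_{t+1})-H(Z_t\mid\mathcal F_{t+1})\big)\\&\le H(W)+2n\epsilon\,\big(1+\ln(1/\epsilon)\big).\end{aligned}$$

Suppose that step $t$ finds a pair with $\alpha\le\epsilon$. Then the forest joins $a$ to $d$. When $J_t=1$, the run was alive at all earlier times. Hence $J_t\xi_{ad}$ equals $J_t$ times a signed sum of the variables $V_{uv}$ along the path, and so it is a function of $Z_t$. By data processing, $\mathrm{KL}_t$ is at most the relative entropy of the law of $Z_t$ given $\mathcal F_{t+1}$ with respect to its law given $\mathcal F_t$. The expectation of this last quantity is $I(Z_t;\mathcal F_{t+1}\mid\mathcal F_t)$, which proves (7).

*(e) Conclusion.* By (6) and (7), the expected number of informative steps with $\epsilon/2<\alpha\le\epsilon$ is
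$$O(A^2)\cdot\Big(\frac{\kappa\log\bar t}\epsilon+n\big(1+\ln(1/\epsilon)\big)\Big).$$
Only the $O(\log n)$ values $\epsilon=2^{-i}>\tau$ are needed, and for them $\kappa/\epsilon\le2r/\delta$. Together with (b), the expected number of steps is at most $\tilde O(n\kappa^2)\log\bar t$. We can therefore choose $\bar t=\tilde O(n\kappa^2)$ so that, by Markov's inequality, the limit $\bar t$ is reached with probability at most $\delta$. Each step makes $O(\log n)$ queries.

If the strategy stops because $\mathbb E[J_tD_t\mid\mathcal F_t]\le\delta\kappa$, then
$$\Pr[\text{alive and }D_t>\kappa/2\mid\mathcal F_t]\le4\delta .$$
With (5), the total failure probability is at most $\delta+4\delta/3+4\delta<7\delta$. ∎

### 5.3 Proof of Theorem 4

Fix an $\eta$-minimizer $S$. If a run of Lemma 6 exceeds its query bound, we abort it and use an arbitrary base.

*Independence oracle.* Choose $K=\tilde O(r)$ so that the gap bound is at most $1/4$. By (2) and Markov's inequality, $S$ is tight for the resulting base with probability at least $1/2$. Repeat $O(\log n)$ times.

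*Rank oracle.* Let $K$ be the least power of two that is at least $r^{2/3}$, and let $\gamma=\tilde O(r^{1/3})$ be the gap bound of Lemma 6. Let $\kappa_0$ be the least power of two that is at least $\min\{r,8(\gamma+1)\}$.

A *trial at $U$* draws a base as in (2). It then applies Lemma 7 with $\kappa=\kappa_0,\kappa_0/2,\dots,1$ in turn, and stops early if it finds $T$ with $g(T)<U$. A trial costs
$$\tilde O(nK+n\kappa_0^2)=\tilde O(nr^{2/3})$$
queries.

Suppose that $g(S)\le U+\delta/2$. The first base has deficiency above $\kappa_0$ with probability at most $1/4$. The halvings fail with total probability at most $7\delta(\lceil\log_2n\rceil+1)=1/4$. So with probability at least $1/2$, the trial either finds such a set $T$ or ends with deficiency at most $1/2$, that is, zero.

Now binary search for $U$ among the multiples of $\eta$, running $O(\log n)$ independent trials at each tested value. Start with upper end $\eta$, which exceeds $g(\emptyset)$. Start with lower end $-n$, and test it first; no trial can find a set there. A tested value becomes the upper end if some trial finds a set $T$, and the lower end otherwise.

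At termination, the lower end $U$ satisfies $\min g<U+\eta$, and hence $g(S)<U+\delta/2$. Return the bases from the trials at this $U$. By a union bound over the $O(\log n)$ tested values, $S$ is tight for one of them with high probability. ∎

## 6. Parametric Minimization over Tight Sets

We now prove Theorem 5. One rank query decides whether a set $T$ is $B$-tight. If it is not, Lemma 2 with $T'=T$ finds an exchange pair $(a,d)$ with $a\in T$ and $d\notin T$. We call this operation *checking* $T$.

Identify sets with their indicator vectors. For a nonempty family $\mathcal V$, let $c(\mathcal V)$ be the centroid of $\operatorname{conv}\mathcal V$ within its affine hull. A subfamily $\mathcal V^+$ is a *cut* of $\mathcal V$ if $c(\mathcal V)\notin\operatorname{conv}\mathcal V^+$. The empty family counts as a cut of itself. The next lemma is a form of the center-of-gravity method for lattice points (compare Jiang, 2023), and is proved in Appendix A.

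**Lemma 8.** *There is $R=O(n\log n)$ such that any $R$ successive cuts leave the empty family.*

**Key idea:** We search for the value of $\lambda$ at which the minimizer first contains more than half of the elements. We keep one family of candidates for large minimizers, and another for complements of small minimizers. Two checks suffice to cut the first family for all $\lambda$ below some threshold and the second for all $\lambda$ above it. A recursion then accumulates such cuts for all $\lambda$ at once.

**Proof of Theorem 5.** Let $X_\lambda$ be the largest minimizer of $w_\lambda$ over $\mathcal L_B$. Comparing it with $X_\lambda\cap T$ and $X_\lambda\cup T$ shows that, for every $T\in\mathcal L_B$,
$$w_\lambda(X_\lambda\setminus T)\le0,\qquad\text{and}\qquad w_\lambda(T\setminus X_\lambda)>0\ \text{ if }T\not\subseteq X_\lambda. \tag{8}$$
For $\lambda<\lambda'$ we get $w_{\lambda'}(X_\lambda\setminus X_{\lambda'})\le w_\lambda(X_\lambda\setminus X_{\lambda'})\le0$, and hence $X_\lambda\subseteq X_{\lambda'}$.

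*(a) A single $X_\lambda$ can be found with $R$ checks.* Compare sets lexicographically by the value $(w_\lambda(X),-|X|)$. Keep the best tight set seen so far, initially $\emptyset$. Let $\mathcal V$ be the family of strictly better sets that respect all exchange pairs found so far.

Put $p=c(\mathcal V)$, and check the best set $T$ among the sets $\{e:p(e)\ge\theta\}$ with $\theta\in(0,1]$. These sets average to $p$, so the value of $T$ is lexicographically at most $(w_\lambda^\top p,-p(E))$. If $T$ is tight, every remaining candidate is strictly better than $T$. If it is not, we learn a pair with $p(a)>p(d)$. In both cases $p$ lies outside the convex hull of the remaining candidates, so $\mathcal V$ is cut. When $\mathcal V$ is empty, the best set seen is $X_\lambda$.

*(b) States and probes.* Call $\lambda$ *high* if $|X_\lambda|>n/2$, and *low* otherwise. A *state* is a pair $(\mathcal V,\mathcal W)$, where $\mathcal V$ is a family of sets of size greater than $n/2$ and $\mathcal W$ is a family of sets of size at least $n/2$. We say that:

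- $\mathcal V$ is *valid* at $\lambda$ if $\lambda$ is low or $X_\lambda\in\mathcal V$;
- $\mathcal W$ is *valid* at $\lambda$ if $\lambda$ is high or $E\setminus X_\lambda\in\mathcal W$.

A state is valid if both families are. The initial state contains all sets of the permitted sizes, and it is valid everywhere.

A *probe* of a state splits $\Lambda$ into a prefix $\Lambda_1$ and a suffix $\Lambda_2$. If $\Lambda_1\ne\emptyset$, it gives a cut $\mathcal V^+$ that is valid at each point of $\Lambda_1$ where $\mathcal V$ is valid. If $\Lambda_2\ne\emptyset$, it gives a cut $\mathcal W^+$ with the same property on $\Lambda_2$. We show that a probe needs at most two checks.

If $\mathcal V=\emptyset$, take $\Lambda_1=\Lambda$. Otherwise, if $\mathcal W=\emptyset$, take $\Lambda_2=\Lambda$. In the remaining case let $p=c(\mathcal V)$ and $u=c(\mathcal W)$, and define
$$z(e)=\frac{p(e)}{p(e)+u(e)},\qquad s(e)=u(e)z(e)=p(e)\big(1-z(e)\big),$$
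with $z(e)=0$ when the denominator vanishes. Since $p(E)+u(E)>n$, the vector $s\ge0$ is nonzero. With $T_\theta=\{e:z(e)\ge\theta\}$,
$$\int_0^1\sum_{e\notin T_\theta}p(e)w_\lambda(e)\,d\theta=w_\lambda^\top s=\int_0^1\sum_{e\in T_\theta}u(e)w_\lambda(e)\,d\theta .$$

Let $\Lambda_1=\{\lambda:w_\lambda^\top s>0\}$, which is a prefix, and let $\Lambda_2$ be its complement. Put $\lambda_1=\max\Lambda_1$ and $\lambda_2=\min\Lambda_2$, omitting whatever refers to an empty side. Among the sets $T_\theta$, choose $P$ and $Q$ with
$$\sum_{e\notin P}p(e)w_{\lambda_1}(e)>0,\qquad u(Q)>0,\qquad\sum_{e\in Q}u(e)w_{\lambda_2}(e)\le0 . \tag{9}$$
The set $Q$ exists because $u(T_\theta)>0$ for a positive measure of $\theta$, while the second integrand vanishes for all other $\theta$.

Check $P$ and $Q$. If both are tight, set
$$\mathcal V^+=\{X\in\mathcal V:w_{\lambda_1}(X\setminus P)\le0\},\qquad\mathcal W^+=\{Y\in\mathcal W:Y\cap Q=\emptyset\ \text{ or }\ w_{\lambda_2}(Y\cap Q)>0\}.$$
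These are cuts by (9). They preserve validity on $\Lambda_1$ and $\Lambda_2$ respectively, by (8) and the monotonicity of $w_\lambda$.

Otherwise we obtain an exchange pair with $z(a)>z(d)$. This forces $p(a)>p(d)$ or $u(a)<u(d)$. In the first case, delete from $\mathcal V$ the sets containing $a$ but not $d$, and reset $\Lambda_1=\Lambda$. In the second, delete from $\mathcal W$ the sets containing $d$ but not $a$, and reset $\Lambda_2=\Lambda$.

*(c) Accumulating cuts.* Let $k$ be a power of two, and take a state that is valid on an interval $I$ of $\Lambda$. We give a procedure $\mathrm{Advance}(k)$ that splits $I$ into at most $2+2\log_2k$ intervals. Each interval receives a state that is valid on it and arises from the input state by at least $k$ cuts in total.

For $k=1$, use one probe. For $k>1$, proceed as follows.

1. Call $\mathrm{Advance}(k/2)$ on $I$.
2. For each boundary between consecutive resulting intervals, start again from the input state and make $2k$ probes. In each probe, either $\Lambda_1$ contains all points left of the boundary, or $\Lambda_2$ contains all points right of it. Replace $\mathcal V$ by $\mathcal V^+$ in the first case, and otherwise replace $\mathcal W$ by $\mathcal W^+$.
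3. At each boundary, one family has now been cut at least $k$ times and is valid on its side. Paired with the other input family, it settles that whole side of $I$.
4. The settled points form a prefix and a suffix of $I$, each served by one state. At most one interval of item 1 is unsettled, since two would have a boundary between them. Call $\mathrm{Advance}(k/2)$ on that interval with its state from item 1.

The output has at most two more intervals than that of the last call, which gives the stated count. The number $\Pi(k)$ of probes satisfies $\Pi(k)\le2\Pi(k/2)+O(k\log k)$. Hence $\Pi(k)=O(k\log^2k)$.

*(d) Recursion.* Run $\mathrm{Advance}(k)$ on $\Lambda$ from the initial state, with $2R\le k<4R$. By Lemma 8, one family is empty on each resulting interval. If $\mathcal V$ is empty, the interval is low, and if $\mathcal W$ is empty, it is high. This identifies the largest low value $\lambda^-$ and the smallest high value $\lambda^+$, when they exist, with $\tilde O(n)$ queries.

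Find $X_{\lambda^-}$ and $X_{\lambda^+}$ by (a). The values below $\lambda^-$ form an instance on the restriction to $X_{\lambda^-}$, with base $B\cap X_{\lambda^-}$. The values above $\lambda^+$ form an instance on the contraction of $X_{\lambda^+}$, with base $B\setminus X_{\lambda^+}$. Each instance has at most $n/2$ elements, so the whole recursion uses $\tilde O(n)$ queries. ∎

## Appendix A. Cuts of 0/1 Polytopes

**Proof of Lemma 8.** For a $k$-dimensional lattice polytope $P$, let $\nu(P)$ be $k!$ times its volume, measured relative to the integer lattice in its affine hull. This is a positive integer.

If $Q\subseteq P$ are lattice polytopes, then $\nu(Q)\le\nu(P)$. This is clear when the dimensions agree. Otherwise, take a vertex of $P$ outside the affine hull of $Q$ and form the pyramid over $Q$ with that apex. The pyramid lies in $P$, and its value of $\nu$ is $\nu(Q)$ times the lattice height of the apex, which is a positive integer. Repeat until the dimensions agree. In particular, every 0/1 polytope has $\nu\le\nu([0,1]^n)=n!$.

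Grünbaum (1960) proved that a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/\mathrm e$ fraction of its volume. So a cut that preserves the dimension multiplies $\nu$ by at most $1-1/\mathrm e$. No cut increases $\nu$, so there are $O(\log n!)$ such cuts. At most $n+1$ cuts lower the dimension or empty the family. ∎
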